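\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amssymb, mathrsfs, amsthm, amsmath}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{An exact condition for core equivalence\\ with finitely many large agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We characterise the populations with finitely many large agents on which the core and competitive allocations coincide for every number of commodities, all endowments, and all continuous and monotone preferences that are convex for the large agents. With at most one large agent of each type, the condition is that each has small agents of its type and that one tridiagonal matrix is positive semidefinite. We also determine which two-type unbalanced linear economies have a non-competitive core allocation, correcting a theorem of Clark.
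\end{abstract}

\section{Introduction}

When every agent is negligible, the core consists of the competitive allocations \citep{Aumann64}. Large agents, modelled as atoms, need not destroy this equivalence, provided that they face enough competition from agents like themselves. This paper asks how much is enough.

There are two classical sufficient conditions. \cite{Shitovitz73} requires at least two atoms, all of one type. \cite{GM71} allow several types and require that the shares of the atoms in their own types sum to less than one. In the other direction, \cite{Green72} and \cite{KP78} showed that the core of a finite economy typically treats identical agents unequally. \cite{Clark21} states that a two-type linear economy with gains from trade has a non-competitive core allocation whenever it is \emph{unbalanced}, meaning that one type is a single atom.

We close the gap between these results when there are finitely many atoms. We define \emph{balance}, a property of the measure space and its partition into types. On a balanced population, equivalence holds for all continuous and monotone preferences that are convex for the atoms. On every other population with finitely many atoms it fails for some economy with concave, piecewise linear utilities and enough commodities. The populations considered by Clark are an extreme case of imbalance.

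The characterisation gives sharp numerical bounds. Suppose there are $m\ge2$ atoms, of different types, each making up the share $\alpha$ of its type. Gabszewicz and Mertens require $\alpha<1/m$. The exact condition is
\begin{equation}\label{cosine}
\alpha\le \frac{1}{1+2\cos\frac{\pi}{m+1}},
\end{equation}
and this bound exceeds $1/3$ for every $m$. With any number of atoms of finitely many types, it is enough that each atom have at most half the mass of the small agents of its type. The constant one half is best possible.

Finally, we return to Clark's economies. His theorem needs an additional hypothesis, and we give an inequality that is necessary and sufficient for its conclusion.

\section{Model}

\paragraph{The economy} Consumers form a finite measure space $(T,\mathscr T,\mu)$, and we ignore null sets throughout. There are at most countably many atoms, and a measurable function is constant on each. Consumers outside the atoms are \emph{small}. An \emph{allocation} is an integrable function $x:T\to\mathbb R^l_+$, where the number of commodities $l$ is finite but arbitrary.

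An economy $\mathscr E$ specifies an initial allocation $\omega$ and a complete and transitive preference relation $\succeq_t$ on $\mathbb R^l_+$ for each $t$. The set $\{t:x(t)\succ_t y(t)\}$ is measurable for all allocations $x,y$. Consumers with the same preferences and endowment are of the same \emph{type}. The economy is \emph{linear} if each consumer has a utility function $a\cdot x$ with $a\in\mathbb R^l_{++}$.

\paragraph{Core and competitive equilibrium} An allocation $x$ is \emph{feasible} if $\int x=\int\omega$. A non-null set $S$, or \emph{coalition}, \emph{blocks} $x$ if some allocation $y$ has $\int_Sy=\int_S\omega$ and $y(t)\succ_t x(t)$ on $S$. The \emph{core} $C(\mathscr E)$ is the set of feasible allocations that no coalition blocks. The economy is \emph{non-trivial} if $T$ blocks $\omega$.

A feasible $x$ is \emph{competitive} if, for some price vector $p$, each $x(t)$ is a most preferred element of $\{y\in\mathbb R^l_+:p\cdot y\le p\cdot\omega(t)\}$. The set $W(\mathscr E)$ of competitive allocations is always contained in $C(\mathscr E)$. In a competitive allocation, consumers of one type are equally well off.

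\paragraph{Populations} A \emph{population} is a measure space of consumers with a partition into $n\ge2$ non-null measurable \emph{cells} $T_1,\dots,T_n$. The \emph{share} of a set $S$ in cell $i$ is $\mu_i(S)=\mu(S\cap T_i)/\mu(T_i)$. We write $N_i$ for the set of small consumers in $T_i$, and call $T_i$ \emph{purely atomic} if $N_i$ is null.

\begin{definition}
An economy on a population is admissible if
\begin{enumerate}
\item preferences are continuous and monotone ($x\ge y$ and $x\ne y$ imply $x\succ_t y$);
\item $\int\omega\in\mathbb R^l_{++}$;
\item each cell that contains an atom consists of a single type, with convex preferences (the sets $\{y:y\succeq_t x\}$ are convex).
\end{enumerate}
It is an $n$-type economy if, in addition, every cell consists of a single type.
\end{definition}

Thus an atomless cell of an admissible economy may contain infinitely many types and non-convex preferences. Different cells may have the same type. The theorem of \cite{Aumann64} says that the first two conditions imply $C(\mathscr E)=W(\mathscr E)$ when there are no atoms.

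\paragraph{Balanced populations} A \emph{ranking} is a measurable function $\rho:T\to\mathbb R$. It is \emph{flat} if it is constant on each cell. A coalition $S$ \emph{undercuts} $\rho$ if it has the same share $\theta$ in every cell and
\begin{equation}\label{undercut}
\mu_i(S\cap\{\rho>c\})\le\theta\,\mu_i(\{\rho>c\})\qquad\text{for all $i$ and all $c\in\mathbb R$},
\end{equation}
with strict inequality for some $i$ and $c$. This forces $0<\theta<1$. Such a coalition reproduces the proportions of the cells but over-represents consumers of low rank.

\begin{definition}
A population is balanced if
\begin{enumerate}
\item[(B1)] at most one cell is purely atomic, and
\item[(B2)] every ranking that is not flat is undercut by some coalition.
\end{enumerate}
\end{definition}

If some cell is a single atom, the population is not balanced. Indeed, no ranking can then be undercut, so (B2) would make every cell a single atom, contrary to (B1).

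\section{Results}

\subsection{Main results}

Our main theorem is the following.

\begin{theorem}\label{main}
For a population with finitely many atoms the following are equivalent:
\begin{enumerate}
\item The population is balanced.
\item $C(\mathscr E)=W(\mathscr E)$ for every admissible economy on it.
\item $C(\mathscr E)=W(\mathscr E)$ for every $n$-type economy on it with concave, piecewise linear utilities.
\end{enumerate}
The first statement implies the second also when there are infinitely many atoms.
\end{theorem}

The next two theorems turn balance into conditions on the sizes of the atoms.

\begin{theorem}\label{matrix}
Suppose there are $m\ge1$ atoms, no two in the same cell. For each atom, divide the measure of the small consumers in its cell by its own measure, and let $r_1\le\dots\le r_m$ be these ratios. Let $J$ be the $m\times m$ tridiagonal matrix with diagonal $(\dots,r_5,r_3,r_1,r_2,r_4,\dots)$ and with $-1$ in every entry adjacent to the diagonal.
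\begin{enumerate}
\item $C(\mathscr E)=W(\mathscr E)$ for every admissible economy if and only if $r_1>0$ and $J$ is positive semidefinite. If $m\ge2$ and every atom has share $\alpha$ in its cell, this is condition \eqref{cosine}.
\item $C(\mathscr E)=W(\mathscr E)$ for every linear $n$-type economy if and only if $r_1>0$ and, when $m\ge2$, $r_1r_2\ge1$.
\end{enumerate}
\end{theorem}

The two conditions differ when $m\ge3$, so ``piecewise linear'' cannot be replaced by ``linear'' in Theorem \ref{main}.

\begin{theorem}\label{half}
If $\mu(A)\le\frac12\mu(N_i)$ for every $i$ and every atom $A\subseteq T_i$, then $C(\mathscr E)=W(\mathscr E)$ for every admissible economy. The statement is false with any larger constant in place of $\frac12$.
\end{theorem}

Here there may be infinitely many atoms, and their total share in every cell may be arbitrarily close to one.

The last theorem concerns the economies of \cite{Clark21}. Type one is an atom $A$ with utility $a\cdot x$ and total endowment $\omega_1=\int_A\omega$. Type two is the non-null set $B=T\setminus A$, with utility $b\cdot x$ and total endowment $\omega_2=\int_B\omega$. Non-triviality implies $\omega_2\neq0$, so we may scale $a$ to make $\max\{a_j/b_j:\omega_{2j}>0\}=1$. Put
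\[
\sigma=\sum_{j:\,a_j<b_j}b_j\omega_{1j},\qquad \tau=\sum_{j:\,a_j=b_j}b_j\omega_{2j}.
\]
Let $\beta$ be the largest share of an atom in $B$, with $\beta=0$ if $B$ is atomless.

\begin{theorem}\label{twotype}
A two-type unbalanced non-trivial linear economy has a non-competitive core allocation if and only if $\sigma>(1-\beta)\tau$.
\end{theorem}

For example, let $B$ be atomless, $a=(1,\frac12)$, $b=(1,1)$, $\omega_1=(0,1)$ and $\omega_2=(2,0)$. Both types gain if the atom exchanges its endowment for $(\frac34,0)$. But $\sigma=1$ and $\tau=2$, so every core allocation is competitive, contrary to Theorem 1 of \cite{Clark21}. The argument there shows that at least one of two demands is infeasible and then interchanges the types, whose roles are not symmetric.

The proof of Theorem \ref{main} runs as follows. If a core allocation treats identical consumers unequally, we rank them by utility, and a coalition that undercuts this ranking blocks. This extends the use of the worst treated consumers by \cite{DS63}. Conversely, from a ranking that cannot be undercut we build an economy with one commodity for each constraint in the definition of undercutting.

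\subsection{Preliminary lemmas}

Replace $\mu$ by $\mu_i$ on $T_i$, multiply the bundles of consumers in $T_i$ by $\mu(T_i)$, and transform their preferences accordingly. This preserves integrals over coalitions and budget inequalities, and hence the core and the competitive allocations. It also preserves each class of economies above. This is the rescaling lemma of \cite{Clark21}, who takes it from \cite{MS94}. From now on we assume $\mu(T_i)=1$ for all $i$.

The next two facts are standard. Preferences are continuous and monotone in both.

\begin{lemma}\label{weak}
Suppose $\int_Sy=\int_S\omega$ and $y(t)\succeq_t x(t)$ on $S$, with strict preference on a non-null set. Then $S$ blocks $x$.
\end{lemma}

\begin{proof}
By continuity, $S'=\{t\in S:\lambda y(t)\succ_t x(t)\}$ is non-null for some $\lambda\in(0,1)$. By monotonicity $y\ne0$ on $S'$. Take $(1-\lambda)y(t)$ from each $t\in S'$ and divide the proceeds equally over $S$.
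\end{proof}

\begin{lemma}\label{average}
Let $\succeq$ be convex and let $X$ be an integrable random bundle with $X\succeq z$ almost surely. Then $EX\succeq z$. If $X\succ z$ with positive probability, then $EX\succ z$.
\end{lemma}

\begin{proof}
The sets $\{y:y\succeq z\}$ and $\{y:y\succ z\}$ are convex, and a convex subset of $\mathbb R^l$ contains the mean of any integrable random vector with values in it. This proves the first claim. In the second case it gives $EX=\lambda y'+(1-\lambda)y$ with $\lambda>0$, $y'\succ z$ and $y\succeq z$. For some $\kappa<1$ we have $\kappa y'\succeq z$. Since $y'\neq0$, we get $EX\succ\lambda\kappa y'+(1-\lambda)y\succeq z$.
\end{proof}

\subsection{Equivalence on balanced populations}

Fix an admissible economy. For each cell $T_i$ that contains an atom, choose a continuous utility function $u_i$ for its type. An allocation $x$ has \emph{equal treatment} if $u_i\circ x$ is constant on each of these cells.

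\begin{lemma}\label{equal}
Under (B2), every core allocation has equal treatment.
\end{lemma}

\begin{proof}
Let $x$ be a feasible allocation without equal treatment. Put $\rho=u_i\circ x$ on the cells with atoms and $\rho=0$ on the others. This ranking is not flat, so some $S$ undercuts it, with common share $\theta$.

Consider a cell with an atom. By \eqref{undercut}, the distribution of $\rho$ on $T_i$ stochastically dominates its conditional distribution on $S\cap T_i$. The quantile coupling gives random variables $V\le V'$, where $V$ has the conditional distribution and $V'$ has the distribution on $T_i$. Given $(V,V')$, draw $X$ from the conditional distribution of $x$ on $T_i$ given $\rho=V'$. Then $EX=\int_{T_i}x$ and $u_i(X)=V'\ge V$. Define
\[
y(t)=E[X\mid V=\rho(t)],\qquad t\in S\cap T_i.
\]
Since $\omega$ is constant on the cell,
\begin{equation}\label{scale}
\int_{S\cap T_i}(y-\omega)=\theta\int_{T_i}(x-\omega).
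\end{equation}
By Lemma \ref{average}, $y(t)\succeq_t x(t)$. In a cell where \eqref{undercut} is strict for some $c$, we have $V'>V$ with positive probability, so the preference is strict on a non-null set. There is such a cell, and it contains an atom because $\rho$ is constant on the others.

In an atomless cell put $y=x$, and use Lyapunov's convexity theorem to replace $S\cap T_i$ by a subset of $T_i$ satisfying \eqref{scale}. Summing \eqref{scale} gives $\int_Sy=\int_S\omega$. By Lemma \ref{weak}, $x$ is blocked.
\end{proof}

In the next proof we split the atoms, as \cite{GS86} do, and mix a blocking coalition with the whole population, as \cite{Vind72} does.

\begin{lemma}\label{competitive}
Suppose that the population is balanced, or that no cell is purely atomic. Then every core allocation with equal treatment is competitive.
\end{lemma}

\begin{proof}
Let $x$ be a feasible, non-competitive allocation with equal treatment. Replace each atom by an interval of the same measure whose consumers have the atom's type and bundle. The allocation is still not competitive, so by Aumann's theorem some coalition $S^*$ of the new economy blocks it with an allocation $y$. Let $\gamma_i$ be the share of $S^*$ in cell $i$. Number the cells so that $N_2,\dots,N_n$ are non-null.

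We claim that there is $\theta\in(0,1)$ such that, for all small $\epsilon>0$, each original cell $T_i$ has a subset of share $\theta+\epsilon(\gamma_i-\gamma_1)$. If no cell is purely atomic, any positive $\theta<\min_i\mu_i(N_i)$ will do. Otherwise the population is balanced. For $i\ge2$, rank $N_i$ above the atoms of $T_i$ if $\gamma_i\ge\gamma_1$, and below them if $\gamma_i<\gamma_1$. Use two ranks within $N_2$, so that the ranking is not flat, and one rank on $T_1$. Let $S$ undercut this ranking with share $\theta$. If $\gamma_i\geq\gamma_1$, then $\mu_i(S\cap N_i)\le\theta\mu_i(N_i)$, so small consumers can be added to $S\cap T_i$. If $\gamma_i<\gamma_1$, then $\mu_i(S\cap N_i)\ge\theta\mu_i(N_i)$, so small consumers can be removed. Cell 1 needs no adjustment. This proves the claim.

Put $\lambda=\theta-\epsilon\gamma_1$, and take $\epsilon$ so small that also $0<\lambda<1-\epsilon$. In each cell we choose a set $S_i$ and bundles for it whose total net trade is
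\begin{equation}\label{mix}
\lambda\int_{T_i}(x-\omega)+\epsilon\int_{S^*\cap T_i}(y-\omega),
\end{equation}
the second integral being taken in the new economy.

If $T_i$ contains an atom, let $S_i$ have share $\lambda+\epsilon\gamma_i$ and give each member
\[
\frac{\lambda\int_{T_i}x+\epsilon\int_{S^*\cap T_i}y}{\lambda+\epsilon\gamma_i}.
\]
By equal treatment and Lemma \ref{average}, this is at least as good as $x(t)$, and better if $\gamma_i>0$.

If $T_i$ is atomless, apply Lyapunov's theorem to the vector measure with density $(1,x-\omega,y-\omega)$. Choose disjoint subsets of $S^*\cap T_i$ carrying the fractions $\epsilon$ and $\lambda$ of its vector measure, and a subset of $T_i\setminus S^*$ carrying the fraction $\lambda$ of its vector measure. Assign $y$ on the first set and $x$ on the other two, and let $S_i$ be their union.

The vectors \eqref{mix} sum to zero and some $\gamma_i$ is positive. By Lemma \ref{weak}, $\bigcup_iS_i$ blocks $x$.
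\end{proof}

\subsection{Non-competitive core allocations}

In this section there are finitely many atoms.

\begin{lemma}\label{failone}
If (B1) fails, some linear $n$-type economy has a non-competitive core allocation.
\end{lemma}

\begin{proof}
Let $T_1$ and $T_2$ be purely atomic. Give $T_1$ the utility vector $(1,2)$ and the endowment $(1,0)$. Give $T_2$ the utility vector $(2,1)$ and the endowment $(0,1)$. The other cells have any linear utility, own nothing and receive nothing. Call this economy $\mathscr E_0$.

Write $\theta_i$ for the share of a coalition in cell $i$. Only finitely many pairs $(\theta_1,\theta_2)$ occur. So there is $\delta\in(0,\frac12)$ such that $\theta_1<\theta_2$ implies $\theta_1\le(1-2\delta)\theta_2$. Let $x=(\delta,1)$ on $T_1$ and $x=(1-\delta,0)$ on $T_2$. Type one would buy both commodities only at prices proportional to $(1,2)$, and at those prices it cannot afford its bundle. So $x$ is not competitive.

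Suppose $S$ blocks $x$ with $y$. Each of the two utility vectors is at least half the other. Hence $(1,2)\cdot(y-\omega)$ exceeds $1+\delta$ on $S\cap T_1$ and $-1-\delta$ on $S\cap T_2$. Likewise $(2,1)\cdot(y-\omega)$ exceeds $-1$ on $S\cap T_1$ and $1-2\delta$ on $S\cap T_2$. Both are positive on the rest of $S$. Integrating over $S$ gives $\theta_1<\theta_2$ and $(1-2\delta)\theta_2<\theta_1$, a contradiction.
\end{proof}

\begin{lemma}\label{finite}
If (B2) fails, it fails for a ranking with finitely many values.
\end{lemma}

\begin{proof}
Let $\rho$ be neither flat nor undercut. Take a finite set of reals containing the values of $\rho$ on the atoms and a number $c_0$ with $0<\mu_i(\{\rho>c_0\})<1$ for some $i$. These points and the complementary open intervals divide $\mathbb R$ into finitely many pieces. Number them in increasing order, and let $\rho'(t)$ be the number of the piece containing $\rho(t)$. Then $\rho'$ is not flat. Call the level sets of $\rho'$ within a cell \emph{classes}. A class on which $\rho$ is not constant is atomless.

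Suppose $S$ undercuts $\rho'$ with share $\theta$. In each atomless class $G$, replace $S\cap G$ by a subset of the same measure consisting of the members of $G$ with the lowest values of $\rho$. We show that $S$ now undercuts $\rho$, which is a contradiction.

Inequality \eqref{undercut} holds if $\{\rho>c\}\cap T_i$ is a union of classes. Otherwise this set consists of the classes above some atomless class $G$ and an upper part of $G$, of measure $s$. The right side of \eqref{undercut} minus the left is then
\[
K+\theta s-\max\{0,\ s-\mu(G\setminus S)\},
\]
where $K$ does not depend on $s$. This function is concave in $s$ and non-negative at $s=0$ and $s=\mu(G)$, so it is non-negative in between. Finally, every non-trivial upper level set of $\rho'$ has the form $\{\rho>c\}$ or $\{\rho\ge c\}=\bigcap_{c'<c}\{\rho>c'\}$. So a strict inequality for $\rho'$ gives one for $\rho$.
\end{proof}

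\begin{lemma}\label{failtwo}
If (B2) fails, some $n$-type economy with concave, piecewise linear utilities has a non-competitive core allocation.
\end{lemma}

\begin{proof}
Let $\rho$ be given by Lemma \ref{finite}. After relabelling, it takes the values $0,1,\dots,k_i$ on $T_i$, each on a non-null set, and some $k_i\ge1$.

\emph{The allocation.} Introduce a commodity for each $i$ and a commodity for each pair $(i,k)$ with $1\le k\le k_i$. With $T_{n+1}=T_1$, and $\chi$ denoting an indicator function, define $z:T\to\mathbb R^l$ by
\[
z_i=\chi_{T_i}-\chi_{T_{i+1}},\qquad
z_{(i,k)}=\chi_{T_i}\bigl(\chi_{\{\rho\ge k\}}-\mu_i(\{\rho\ge k\})\bigr).
\]
Let $\omega=(2,\dots,2)$ and $x=\omega+z$. Since $\int z=0$, the allocation $x$ is feasible.

Let $Z=\{\int_Sz:S\in\mathscr T\}$. If $\int_Sz\le0$, the first $n$ coordinates show that $S$ has the same share in every cell, and the other coordinates give \eqref{undercut}. As $S$ does not undercut $\rho$, it follows that $\int_Sz=0$. Thus every non-zero element of $Z$ has a positive coordinate.

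The function $z$ takes finitely many values. So, for each of the finitely many choices of atoms in $S$, the vector $\int_Sz$ ranges over a polytope. The set of non-negative multiples of elements of $Z$ is therefore a finite union of finitely generated cones, and is closed. Minimising $\max_jv_j$ over its intersection with the unit sphere gives $\epsilon>0$ such that
\begin{equation}\label{margin}
\max_jv_j\ge\epsilon\sum_h|v_h|\qquad\text{for all }v\in Z.
\end{equation}

\emph{The preferences.} Put $\phi_j(y)=y_j+\epsilon\sum_hy_h$ and $\eta=\epsilon/(1+\epsilon)$. Let $x^{ik}$ be the value of $x$ at rank $k$ in cell $i$. The difference $x^{ik}-x^{i,k-1}$ is a coordinate unit vector, so $\phi_j(x^{ik})-\phi_j(x^{i,k-1})$ is $\epsilon$ or $1+\epsilon$. Let $g_{ij}:\mathbb R\to\mathbb R$ interpolate linearly between the values
\[
g_{ij}(\phi_j(x^{ik}))=\sum_{h=1}^k\eta^h,\qquad k=0,\dots,k_i,
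\]
and extend it with its first and last slopes (with slope one if $k_i=0$). Its $k$th slope lies between $\eta^k/(1+\epsilon)=\eta^{k+1}/\epsilon$ and $\eta^k/\epsilon$. So $g_{ij}$ is strictly increasing and concave. Give cell $i$ the utility function
\[
u_i(y)=\min_j g_{ij}(\phi_j(y)),
\]
which is monotone, concave and piecewise linear.

\emph{The core.} At $x^{ik}$ all terms in this minimum are equal. Hence $y\succ_t x(t)$ implies $\phi_j(y)>\phi_j(x(t))$ for every $j$. If $S$ blocked $x$, integration would give $\phi_j(v)<0$ for every $j$, where $v=\int_Sz$. But \eqref{margin} gives $\phi_j(v)\ge0$ when $v_j$ is the largest coordinate of $v$. So $x$ is in the core. It is not competitive, because $u_i(x^{i1})>u_i(x^{i0})$ in a cell with $k_i\ge1$.
\end{proof}

\paragraph{Proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{main}]
Lemmas \ref{equal} and \ref{competitive} show that the first statement implies the second, for any number of atoms. The third is a special case of the second. By Lemmas \ref{failone} and \ref{failtwo}, the third implies the first.
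\end{proof}

\subsection{Testing for balance}

\paragraph{Lining up a cell} Fix a ranking $\rho$ and a cell $T_i$. Order the cell by $\rho$, breaking ties with an enumeration of the atoms and a uniformly distributed function on $N_i$. We impose one rule. If $\rho$ takes exactly two values on the cell, atoms precede small consumers at the lower value and follow them at the higher value.

Cumulative measure now identifies the cell with $[0,1]$, each atom occupying an indivisible interval. A \emph{cut} is a point $s\in(0,1)$ such that $(s,1]$ represents $\{\rho>c\}\cap T_i$ for some $c$. No cut is interior to an atom, and there is a cut unless $\rho$ is constant on the cell.

Consider an atom occupying $(s_-,s_+)$. Let $L$ and $R$ be the measures of the small consumers to its left and right. We say that it \emph{obstructs} $\theta$ if $s_-<\theta<s_+$ and neither of the following holds:
\begin{align}
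\theta-s_-&\le\theta R &&\text{and}& \theta-s_-&<\theta(L+R),\label{out}\\
s_+-\theta&\le(1-\theta)L &&\text{and}& s_+-\theta&<(1-\theta)(L+R).\label{in}
\end{align}

\begin{lemma}\label{obstruct}
If $\rho$ is not flat and some $\theta\in(0,1)$ is obstructed by no atom in any cell, then $\rho$ is undercut.
\end{lemma}

\begin{proof}
In each cell we need a set $S$ of measure $\theta$ with $\mu(S\cap(s,1])\le\theta(1-s)$ at every cut $s$, and with strict inequality at some cut if the cell has one. If $\theta$ is not interior to an atom, take $S=[0,\theta]$.

Suppose $\theta$ is interior to an atom satisfying \eqref{out}. Let $S$ consist of $[0,s_-]$ and the leftmost small consumers to the right of the atom, of total measure $\theta-s_-$. At a cut $s\le s_-$ we have $\mu(S\cap(s,1])=\theta-s<\theta(1-s)$. At a cut $s\ge s_+$, let $R_s$ be the measure of the small consumers in $(s,1]$. Then
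\begin{align*}
\mu(S\cap(s,1])&=\max\{0,\ \theta-s_--(R-R_s)\}\\
&\le\max\{0,\ \theta R_s-(1-\theta)(R-R_s)\}\le\theta(1-s).
\end{align*}
Equality throughout requires $\theta-s_-=\theta R$ and $R=R_s=1-s$. If there are cuts and equality holds at all of them, then $1-R$ is the only cut. So $\rho$ takes two values and the atom has the lower one. The tie-breaking rule gives $L=0$, which contradicts the strict inequality in \eqref{out}.

If the atom satisfies \eqref{in}, reverse the line, apply this construction with $1-\theta$ in place of $\theta$, and take the complement.
\end{proof}

The classical conditions follow at once. If the shares of all atoms sum to less than one, no cell is purely atomic and some $\theta\in(0,1)$ is interior to no atom. This gives the theorem of \cite{GM71} for finitely many types of atom. If there are at least two atoms and all lie in one cell, take for $\theta$ an endpoint of an atom that lies in $(0,1)$. This gives the theorem of \cite{Shitovitz73} quoted in the introduction.

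\begin{proof}[Proof of Theorem \ref{matrix}, part 1]
By Theorem \ref{main} we must decide when the population is balanced. If $r_1=0$, some cell is an atom and it is not. Assume $r_1>0$, so that (B1) holds. For an arrangement $d=(d_1,\dots,d_m)$ of $r_1,\dots,r_m$, put
\[
Q_d(v)=\sum_{h=1}^md_hv_h^2-2\sum_{h=1}^{m-1}v_hv_{h+1}.
\]

\emph{Step 1: if (B2) fails, some $Q_d$ is negative at some $v\ge0$.} Line up the cells for a ranking that is neither flat nor undercut. For an atom of measure $\alpha$ put $\xi=L/\alpha$ and $\zeta=R/\alpha$, so that $\xi+\zeta$ is its ratio. Write $o=\theta/(1-\theta)$. Since $s_-=L$ and $s_+=1-R$, condition \eqref{out} is equivalent to $o\le\xi$, and \eqref{in} to $1/o\le\zeta$. By Lemma \ref{obstruct}, the open intervals $(\xi,1/\zeta)$ cover $(0,\infty)$, where $1/0=\infty$.

Take a minimal subcover and index it by $h=1,\dots,k$ from left to right. Then $\xi_1=0$, $\zeta_k=0$ and $\zeta_h\xi_{h+1}<1$ for $h<k$. Also $k\ge2$, because the ratios are positive. Let $d$ begin with the ratios of these $k$ atoms, and set $v_h=0$ for $h>k$. Then
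\[
Q_d(v)=\sum_{h=1}^{k-1}\bigl(\zeta_hv_h^2-2v_hv_{h+1}+\xi_{h+1}v_{h+1}^2\bigr).
\]
Each summand is negative for a suitable positive value of $v_{h+1}/v_h$, and these quotients can be chosen one after another.

\emph{Step 2: in that case $J$ is not positive semidefinite.} We use a classical rearrangement argument; compare \citet[Chapter X]{HLP52}. Arrange the ratios as on the diagonal of $J$. Put the largest coordinate of $v$ at the position of $r_1$, the next largest at that of $r_2$, and so on. This does not increase $\sum d_hv_h^2$. For the other term,
\[
2\sum_hv_hv_{h+1}=\int_0^\infty\!\!\int_0^\infty e(\{h:v_h>s\},\{h:v_h>s'\})\,ds\,ds',
\]
where $e(P,P')$ counts the pairs $(h,h')\in P\times P'$ with $|h-h'|=1$. The function $e$ is symmetric and the two level sets are nested. For $\emptyset\neq P\subseteq P'$, considering the outer neighbours of the least and greatest elements of $P$ gives
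\[
e(P,P')\le2|P|-2+\min\{2,\ |P'|-|P|\}.
\]
After rearrangement the level sets are intervals that grow on alternate sides, so this bound is attained. Hence the rearrangement does not increase the quadratic form, which stays negative.

\emph{Step 3: if $J$ is not positive semidefinite, (B2) fails.} Let $d$ be the diagonal of $J$, and index the atoms in that order. By the Perron--Frobenius theorem, applied to $cI-J$ for large $c$, the least eigenvalue of $J$ has a strictly positive eigenvector $v$. That eigenvalue is negative, so $d_hv_h<v_{h-1}+v_{h+1}$, where $v_0=v_{m+1}=0$. Put
\[
\xi_h=\frac{d_hv_{h-1}}{v_{h-1}+v_{h+1}},\qquad \zeta_h=\frac{d_hv_{h+1}}{v_{h-1}+v_{h+1}}.
\]
Then $\xi_h+\zeta_h=d_h$ and $\xi_1=\zeta_m=0$. For $h<m$ we have $\zeta_h<v_{h+1}/v_h$ and $\xi_{h+1}<v_h/v_{h+1}$, so $\zeta_h\xi_{h+1}<1$.

Let atom $h$ have measure $\alpha_h$. In its cell, rank small consumers of measure $\xi_h\alpha_h$ below it and the rest above it. Use a single rank on the atomless cells. This ranking is not flat. Suppose $S$ undercuts it with share $\theta$, and put $o=\theta/(1-\theta)$.

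If $S$ contains atom $h$, then \eqref{undercut}, applied to the atom and those above it, gives $1\le\theta(1+\zeta_h)$, that is, $1/o\le\zeta_h$. If $S$ omits atom $h$, it must still contain at least the fraction $\theta$ of the set formed by the atom and those below it. This gives $\theta(1+\xi_h)\le\xi_h$, that is, $o\le\xi_h$. So $S$ contains atom $1$ and omits atom $m$. It therefore contains some atom $h$ and omits atom $h+1$. But then $1\le\zeta_h\xi_{h+1}$, a contradiction.

Finally, if all ratios equal $r=(1-\alpha)/\alpha$, the eigenvalues of $J$ are $r-2\cos(k\pi/(m+1))$ for $k=1,\dots,m$. This gives \eqref{cosine}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{half}]
No cell is purely atomic. Given a ranking, suppose $\frac12$ is interior to an atom. The numbers $\frac12-s_-$ and $s_+-\frac12$ are positive, and by hypothesis their sum is at most $(L+R)/2$. So each is less than $(L+R)/2$, and either the first is at most $R/2$ or the second is at most $L/2$. Hence no atom obstructs $\frac12$. The population is balanced by Lemma \ref{obstruct}, and Theorem \ref{main} applies.

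For $\kappa>\frac12$, choose $m\geq2$ with $1/\kappa<2\cos(\pi/(m+1))$. Take $m$ cells, each with one atom of measure $\kappa\mu(N_i)$. By part 1 of Theorem \ref{matrix}, equivalence fails for some admissible economy.
\end{proof}

\subsection{Linear economies}

\begin{proof}[Proof of Theorem \ref{twotype}]
Recall that $\mu(A)=\mu(B)=1$. Put $p_j=\max\{a_j,b_j\}$. Since $\omega_{2j}=0$ when $a_j>b_j$, we have $p\cdot\omega_2=b\cdot\omega_2$. The scaling of $a$ gives $\tau>0$. Also $\sigma>0$, for otherwise $\omega$ would be competitive at $p$ and the economy would be trivial.

Let $B'\subseteq B$ have measure $\theta>0$, and let $0\le\sigma-G\le\theta\tau$. In the \emph{exchange with gain $G$}, the atom gives $B'$ all it owns of the commodities with $a_j<b_j$. It takes the fraction $(\sigma-G)/(\theta\tau)$ of what $B'$ owns of those with $a_j=b_j$. The atom's utility is then $p\cdot\omega_1-G$, and the total utility of $B'$ rises by $G$. This total can be distributed in any way by giving members of $B'$ multiples of their aggregate bundle. Each participant's utility then equals the value of its bundle at $p$.

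\emph{Case 1: $\sigma\le(1-\beta)\tau$.} Then $\beta<1$. Let $x$ be in the core. Put $g(t)=b\cdot(x(t)-\omega_2)$ on $B$ and $G=\int_Bg$. No coalition blocks by keeping its endowments, so $g\ge0$ and $a\cdot x(A)\ge a\cdot\omega_1\ge p\cdot\omega_1-\sigma$. By feasibility,
\begin{equation}\label{chain}
a\cdot x(A)\le p\cdot x(A)=p\cdot\omega_1-\int_B(p\cdot x-b\cdot\omega_2)\le p\cdot\omega_1-G.
\end{equation}
Hence $G\le\sigma$.

Suppose $G>0$. Then $\{g>0\}$ has a non-null subset $D$ that is either an atom or has measure less than $\min\{1,G/\tau\}$. In both cases $\mu(D)<1$ and $\sigma-G\le(1-\mu(D))\tau$. The exchange with gain $G$ between $A$ and $B\setminus D$ leaves the atom no worse off than at $x$, and $G>\int_{B\setminus D}g$. By Lemma \ref{weak}, $x$ is blocked, a contradiction.

So $g=0$. The exchange with gain zero between $A$ and $B$, together with Lemma \ref{weak}, shows that $a\cdot x(A)\ge p\cdot\omega_1$. Thus \eqref{chain} holds with equality. Every consumer's utility equals both the cost of its bundle and its income at $p$. Since $a\le p$ and $b\le p$, the allocation $x$ is competitive.

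For the remaining cases, define
\[
Y(\theta)=\{y:0\le y\le\omega_1+\theta\omega_2,\ b\cdot y\le b\cdot\omega_1\}.
\]
Suppose an allocation gives everyone in $B$ utility at least $b\cdot\omega_2$. Then a blocking coalition must contain $A$, and if its share in $B$ is at most $\theta$ it gives $A$ a bundle in $Y(\theta)$. Note also that
\begin{equation}\label{short}
b\cdot y\le b\cdot\omega_1-\sigma+\theta\tau\quad\text{if $y\in Y(\theta)$ and $y_j=0$ whenever $a_j<b_j$.}
\end{equation}

\emph{Case 2: $\sigma>\tau$.} Here we use Clark's allocation. Let $y^*$ maximise $a\cdot y$ on $Y(1)$. Then $b\cdot y^*=b\cdot\omega_1$, since otherwise some coordinate could be raised. Give $y^*$ to $A$ and $\omega_1+\omega_2-y^*$ to each member of $B$. By the observation above, this allocation is in the core.

Suppose it is competitive at prices $q$. These are strictly positive, and we scale them so that $\min_jq_j/b_j=1$. Members of $B$ have utility $b\cdot\omega_2$, so $\omega_2$ is optimal for them, and $q_j=b_j$ whenever $\omega_{2j}>0$. Hence $a_j=q_j$ for some $j$. The atom therefore buys no commodity with $a_j<b_j\le q_j$. Now \eqref{short} gives $b\cdot y^*<b\cdot\omega_1$, a contradiction.

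\emph{Case 3: $(1-\beta)\tau<\sigma\le\tau$.} Then $\beta>0$. Let $D\subseteq B$ be an atom of measure $\beta$, and let $M$ be the maximum of $a\cdot y$ on $Y(1-\beta)$. For $y$ in this set, $(p-b)\cdot y\le(p-b)\cdot\omega_1$, so $a\cdot y\le p\cdot y\le p\cdot\omega_1$. Equality would require $b\cdot y=b\cdot\omega_1$ and $y_j=0$ whenever $a_j<b_j$, which \eqref{short} excludes. So $M<p\cdot\omega_1$.

Choose $0<G<\min\{\sigma,\ p\cdot\omega_1-M\}$. Let $x$ result from the exchange with gain $G$ between $A$ and $B$, with the whole gain going to $D$. Preferred bundles cost more at $p$, so a blocking coalition $S$ has $\int_Sp\cdot(x-\omega)<0$. It must therefore contain $A$ and omit $D$. But then $A$ obtains at most $M<p\cdot\omega_1-G$. So $x$ is in the core.

Since $(\sigma-G)/\tau<1$, the atom $D$ consumes every commodity in the support of $\omega_2$. If $x$ were competitive, all these commodities would maximise its utility per unit of expenditure, and $\omega_2$ would be optimal for it. But $D$ strictly prefers $x(D)$ to $\omega_2$.
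\end{proof}

\begin{proof}[Proof of Theorem \ref{matrix}, part 2]
Number the cells so that $T_i$ contains the atom $A_i$ with ratio $r_i$ and measure $\alpha_i=1/(1+r_i)$. The stated condition says that $\alpha_i<1$ for all $i$ and $\alpha_i+\alpha_j\le1$ for $i\ne j$.

\emph{Sufficiency.} By Lemma \ref{competitive} it is enough to prove equal treatment. Let $x$ be in the core, let $f(t)$ be the utility of $x(t)$, and let $\bar f_i=\int_{T_i}f$. Suppose $f$ is not flat. Put $e_i=\alpha_i(f(A_i)-\bar f_i)$, with $e_i=0$ in an atomless cell. Call $A_i$ \emph{high} if $e_i>0$ and \emph{low} otherwise.

Choose $\theta\in(0,1)$ with $\theta\ge\alpha_i$ for low atoms and $\theta\le1-\alpha_i$ for high atoms. If no atom is high, take $\theta>\max_i\alpha_i$. Form $S$ from the low atoms and, in each cell, the worst-off fraction $\lambda_i$ of $N_i$ that brings its share to $\theta$. Put $\Delta_i=\int_{S\cap T_i}(f-\bar f_i)$.

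Since $\int_{N_i}(f-\bar f_i)=-e_i$, we have $\Delta_i\le-\lambda_ie_i<0$ in a cell with a high atom, and $\Delta_i\le(1-\lambda_i)e_i\le0$ in every other cell. If no atom is high, then $0<\lambda_i<1$ for all $i$. In that case $\Delta_i=0$ only if $e_i=0$ and $f$ is constant on $N_i$, that is, only if $f$ is constant on $T_i$. So in all cases some $\Delta_i$ is negative.

Give $t\in S\cap T_i$ the multiple of $\int_{T_i}x$ that yields utility $f(t)-\Delta_i/\theta$ (zero if $\bar f_i=0$). These bundles integrate to $\theta\int_{T_i}x$. By Lemma \ref{weak}, $S$ blocks $x$, a contradiction.

\emph{Necessity.} If $\alpha_1=1$, give all other cells a common type and apply Theorem \ref{twotype} with $a=(1,\frac12)$, $b=(1,1)$, $\omega_1=(0,2)$ and $\omega_2=(1,0)$.

Otherwise $\alpha_1,\alpha_2<1$ and $\alpha_1+\alpha_2>1$. Use the preferences and endowments of $\mathscr E_0$ from Lemma \ref{failone}. For $\lambda<1$ close to one, let $x=(0,\lambda)$ on $N_1$ and $x=(1/\lambda,0)$ on $N_2$. Give the rest of the second commodity to $A_1$ and the rest of the first to $A_2$. Then $A_1$ is better off than $N_1$, so $x$ is not competitive.

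At prices $(\lambda,1)$, preferred bundles cost more than those assigned by $x$. The net trade of $A_1$ has positive value, that of $A_2$ has the opposite total value, and all others have value zero. A blocking coalition must therefore contain $A_2$ and omit $A_1$, so its shares satisfy $\theta_2-\theta_1\ge\alpha_1+\alpha_2-1>0$.

At prices $(2,1)$, a preferred net trade costs more than $1-o(1)$ in $T_2$, more than $-1-o(1)$ in $T_1$, and more than zero elsewhere, uniformly as $\lambda\to1$. For $\lambda$ close to one, the total net trade of any such coalition would have positive value, which is impossible. So $x$ is in the core.
\end{proof}

\end{document}
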